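# Sharp Guarantees for Smoothed and Centroid Rehearsal Learning via Stein Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *avoiding undesired future* (AUF) problem, an action is chosen to maximize the probability that a $d$-dimensional outcome lands in a convex region. Existing methods replace this objective by a smoothed one, or simply steer the mean outcome to the centroid of the region. We ask how much success probability these replacements can lose. For additive Gaussian noise and a joint Probit surrogate, the centroid rule is the limit of infinite smoothing. We prove that every smoothing level, including this limit, loses at most a factor $e^{d/e}$, for every convex body and every noise covariance. The best earlier bound for the centroid that we know of has order $2^d$. Our bound is tight within a factor $1.89$ in every dimension, and in the plane we determine the exact constant for the centroid, which is $3/2$. The centroid guarantees extend to arbitrary mixtures of centered Gaussians. In contrast, the product Probit surrogate in current use can lose an unbounded factor on a triangle.

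## 1 Introduction

Rehearsal learning (Zhou, 2022) seeks actions that move an outcome $\mathbf Y$ into a desired region $\mathcal S$. A lender, for example, sets the terms of a loan so that repayment and return are both acceptable. The probability of this event, called the AUF probability, is hard to optimize directly.

Du et al. (2026) discuss two substitutes. The first, which they attribute to Qin et al. (2025), places the mean of $\mathbf Y$ at the centroid of $\mathcal S$. They reject it on the evidence of a triangle, where it succeeds with probability $0.577$ while another action reaches $0.709$. The second is their own: it smooths the indicator of $\mathcal S$ by a product of Probit functions with sharpness $\eta$. Its additive error is $O(\sqrt{\ln\eta}/\eta)$, with a constant depending on the region and the noise. Such a bound says little when success is rare or the smoothing is heavy, which are the cases where smoothing is most useful.

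This leaves a natural question: **how bad can the triangle example get, and can heavy smoothing be any worse?** We answer it for additive noise. Our contributions are as follows.

1. We show that restoring the correlations between the Probit factors makes the two substitutes one family. Under Gaussian noise, every member retains at least a fraction $e^{-d/e}$ of the optimal AUF probability (Thm. 1).
2. We extend the centroid guarantee to non-parametric noise classes (Cor. 1). Conversely, every aim chosen without knowledge of the noise can lose a factor $0.53\,e^{d/e}$ (Thm. 2).
3. We prove that the exact planar constant is $3/2$ (Thm. 3), and that the uncorrelated product surrogate has no such guarantee (Prop. 2).

In geometric terms, if a convex body $K\subset\mathbb R^d$ has its centroid at the origin and $\gamma$ is any centered Gaussian measure, then
$$\gamma(K+x)\le e^{d/e}\,\gamma(K)\qquad\text{for all }x\in\mathbb R^d .$$

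## 2 Background

### 2.1 Feasible alterations and aims

After observing a context $\mathbf x$, the decision-maker applies an alteration $\mathring{\mathbf a}$. We assume that the resulting outcome is
$$\mathbf Y=g(\mathbf x,\mathbf a)+\varepsilon\in\mathbb R^d ,$$
where $g$ is arbitrary and the law of $\varepsilon$ may depend on $\mathbf x$ but not on $\mathbf a$. We fix $\mathbf x$, call $\theta=g(\mathbf x,\mathbf a)$ the *aim*, and optimize over $\theta\in\mathbb R^d$. Our upper bounds apply to a constrained action set whenever the selected aim is reachable.

The region $\mathcal S$ is a convex body, that is, a compact convex set with nonempty interior. Its centroid is $c$. For a polytope $\{y:m_k^{\mathsf T}y\le b_k,\ k\le l\}$ with unit normals, the surrogate of Du et al. (2026) is
$$w^{\rm prod}_\eta(y)=\prod_{k=1}^l\Phi\big(\eta(b_k-m_k^{\mathsf T}y)\big).$$

### 2.2 Stein kernels

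Let $Y$ be a random vector in $\mathcal S$ with mean $m$. A matrix field $\tau$ is a *Stein kernel* for $Y$ if
$$\mathbb E\langle Y-m,v(Y)\rangle=\mathbb E\operatorname{tr}\big(\tau(Y)Dv(Y)\big)\tag{1}$$
for every vector field $v$ that is smooth near $\mathcal S$. Linear fields give $\mathbb E\tau(Y)=\operatorname{Cov}Y$.

## 3 Our approach

We first define the loss of an aim, then introduce the surrogate, and finally state the guarantees. All proofs are in Appx. B.

### 3.1 Formulation of the problem

The AUF probability and the *price* of an aim are
$$p(\theta)=\mathbb P(\theta+\varepsilon\in\mathcal S),\qquad \rho(\theta)=\frac{\sup_{\theta'}p(\theta')}{p(\theta)} .$$
A bound on the price remains informative however small the optimal probability is.

### 3.2 Joint Probit desirability function

**Definition 1.** For $\Gamma\succ0$, let $w_\Gamma(y)=\mathbb P(y+\zeta\in\mathcal S)$ with $\zeta\sim\mathcal N(0,\Gamma)$. Let $\theta_\Gamma$ be a maximizer of $\theta\mapsto\mathbb E\,w_\Gamma(\theta+\varepsilon)$.

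For $\mathcal S=\{My\le b\}$ and $\Gamma=\eta^{-2}I$, this is the distribution function of $\mathcal N(0,MM^{\mathsf T})$ evaluated at $\eta(b-My)$. Replacing $MM^{\mathsf T}$ by the identity gives $w_\eta^{\rm prod}$. The nested estimator of Du et al. (2026) uses only the values of the surrogate at observed outcomes, so it accepts $w_\Gamma$ without other changes.

**Proposition 1.** *Let $\varepsilon\sim\mathcal N(0,\Sigma)$. Then $\theta_\Gamma$ exists and is the mean of the density proportional to*
$$\mathbb I(y\in\mathcal S)\exp\big(-\tfrac12(y-\theta_\Gamma)^{\mathsf T}(\Sigma+\Gamma)^{-1}(y-\theta_\Gamma)\big).$$
*If $\Gamma=\eta^{-2}I$, then $\theta_\Gamma\in c+\delta(\mathcal S-c)$, where $\delta=1-\exp(-\eta^2\operatorname{diam}(\mathcal S)^2/2)$.*

Thus the centroid rule is the endpoint $\eta\to0$. This convergence is known from the study of hot spots of the heat equation (Chavel and Karp, 1990). It does not by itself say how well these aims perform.

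### 3.3 Theoretical analysis

Our main result bounds the price at every smoothing level.

**Theorem 1.** *Let $\mathcal S\subset\mathbb R^d$ be a convex body and $\varepsilon\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. Then $\rho(c)\le e^{d/e}$. Moreover, for every $\Gamma\succ0$ and $s=\operatorname{tr}\big(\Sigma(\Sigma+\Gamma)^{-1}\big)$,*
$$\rho(\theta_\Gamma)\le\begin{cases}(d/s)^s,& s\ge d/e,\\ e^{d/e},& s\le d/e.\end{cases}$$

The quantity $s\in(0,d)$ counts the directions in which the noise dominates the smoothing. As smoothing increases, the bound rises from $1$ to $e^{d/e}$ and then stops. It involves neither the number of constraints nor a bound on the density.

Since the centroid does not depend on $\Sigma$, its guarantee survives mixing.

**Corollary 1.** *If the law of $\varepsilon$ is any mixture of centered nondegenerate Gaussians, then $\rho(c)\le e^{d/e}$. If it is any mixture of uniform laws on centered ellipsoids, then $\rho(c)\le e(1+d/2)\,e^{d/e}$.*

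The first class contains multivariate Student laws and laws with independent Laplace coordinates. The second also contains every centered elliptical law with a radially nonincreasing density.

The next result shows that Thm. 1 has the right order. Write $L_j=\big(\frac{d+1}{j+1}\big)^j$ for $0\le j\le d$.

**Theorem 2.** *Let the noise be Gaussian.*

*(i) For every simplex $\mathcal S$ and every fixed aim $\theta$,*
$$\sup_{\Sigma\succ0}\rho(\theta)\ge\max_jL_j\ge e^{(d+1)/e-1}>0.53\,e^{d/e}.$$

*(ii) Fix $\Gamma=\eta^{-2}I$ and $1\le j\le d$. There is a sequence of simplices and covariances along which $s\to j$ and $\liminf\rho(\theta_\Gamma)\ge L_j\ge e^{-1}(d/j)^j$.*

So the centroid is minimax, up to a factor $1.89$, among aims that ignore the noise. The dependence on $s$ in Thm. 1 is also tight up to a factor $e$ at integers $s\ge d/e$. In the plane, the gap for the centroid closes.

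**Theorem 3.** *If $d=2$ and the law of $\varepsilon$ is a mixture of centered nondegenerate Gaussians, then $\rho(c)\le3/2$. On a triangle, no fixed aim has a smaller worst-case price.*

The ratio in the example of Du et al. (2026) is about $1.23$. In our setting, no planar example can exceed $1.5$.

These guarantees tolerate an imperfect aim. If $\hat\theta\in\theta+\delta(\mathcal S-\theta)$ with $0\le\delta<1$, then $\mathcal S-\hat\theta\supseteq(1-\delta)(\mathcal S-\theta)$. All the noise densities above are nonincreasing along rays, so $\rho(\hat\theta)\le(1-\delta)^{-d}\rho(\theta)$.

## 4 Examples

### 4.1 Comparison with earlier bounds

Tab. 1 compares our bounds with the best earlier ones known to us, whose sources are given in Appx. A.

**Table 1.** Worst-case price of the centroid under Gaussian noise (rounded).

| $d$ | Earlier upper bound | Our upper bound | Lower bound |
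|---|---|---|---|
| 2 | 2.25 | **1.5** | 1.5 |
| 3 | 5.36 | **3.02** | 2 |
| 5 | 20.7 | **6.29** | 4 |
| 10 | 643 | **39.6** | 23.4 |
| 20 | $6.5\times10^5$ | **1568** | 879 |

### 4.2 Two rules with unbounded price

The aim $\theta_\Gamma$ is optimal for the covariance $\Sigma+\Gamma$, so Thm. 1 says that overestimating the noise has a bounded price. Both the joint form of the surrogate and the direction of this error matter.

**Proposition 2.** *(i) For every fixed $\eta>0$, the price of maximizing $\mathbb E\,w_\eta^{\rm prod}(\theta+\varepsilon)$ is unbounded over triangles and isotropic Gaussian noise.*

*(ii) On a fixed tetrahedron, the price of optimizing for a covariance $\Sigma'\preceq\Sigma$ is unbounded.*

## 5 Conclusion

Joint Probit smoothing and the centroid rule belong to one family, whose worst-case price under Gaussian noise is $\Theta(e^{d/e})$. The results concern population objectives, reachable aims, and noise that does not depend on the action. We have not determined whether the exact constant is $\max_jL_j$ for $d\ge3$, or whether the same exponent holds for all symmetric log-concave noise.

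## A Related work

**Sections and overlaps.** Fradelizi (1997), extending a hyperplane result of Makai and Martini, proved that a $j$-dimensional section of a convex body in $\mathbb R^n$ has volume at most $(\frac{n+1}{j+1})^j$ times that of the parallel section through the centroid. Our lower bounds use the extremal configuration for this inequality.

Applying his inequality to the diagonal sections of $\mathcal S\times E$, for the ellipsoidal level sets $E$ of the noise, gives $\rho(c)\le(\frac{2d+1}{d+1})^d=\Theta(2^d)$. In the plane this is the constant $25/9$ of de Berg et al. (1998). Feldman (2026) improved it to $9/4$, which is sharp for two general planar bodies. His bound for arbitrary families in $\mathbb R^d$ is $(\frac{d+1}2)^d$. These results cover more noise shapes than ours, but for Gaussian noise they are exponentially far from the truth.

**Brunn–Minkowski inequalities.** The functional $G$ used below appears in the barycenter-corrected Gaussian Brunn–Minkowski inequality of Han and Zhu, as reported and extended by Ammari (2026). That inequality has exponent $1/d$. Our argument needs the smaller effective dimension $d-\operatorname{tr}\operatorname{Cov}$, which also occurs in the infinitesimal estimates of Livshyts (2024) for symmetric sets.

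Lemma 3 is closely related to the logarithmic Minkowski inequality (OpenAI, 2026; Liu et al., 2026), whose proofs also use moment maps. We give a short direct proof that does not rely on those works. The decomposition into Gaussian posteriors is a single step of the stochastic localization of Eldan (2013). Our main new step is to average the effective-dimension inequality over that decomposition.

## B Proofs

Throughout, $\xi$ denotes a standard Gaussian vector, independent of everything else.

### B.1 Proof of Proposition 1

The smoothed objective is proportional to
$$\int_{\mathcal S}\exp\big(-\tfrac12(y-\theta)^{\mathsf T}(\Sigma+\Gamma)^{-1}(y-\theta)\big)\,dy .$$
It is positive and smooth and vanishes at infinity, so it has a maximizer. Setting the gradient to zero gives the first claim. In particular, $\theta_\Gamma\in\mathcal S$.

If $\Gamma=\eta^{-2}I$, the integrand at $\theta_\Gamma$ lies in $[1-\delta,1]$. The normalized density is therefore at least $1-\delta$ times the uniform density on $\mathcal S$, and its mean lies in $(1-\delta)c+\delta\mathcal S$. ∎

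### B.2 Proof of Theorem 1

The statement is invariant under affine changes of coordinates, so we take $\Sigma=I$. Define
$$f(z)=\int_{\mathcal S}e^{-|y-z|^2/2}dy=(2\pi)^{d/2}p(z),\qquad \nu_z(dy)=\frac{\mathbb I(y\in\mathcal S)\,e^{-|y-z|^2/2}}{f(z)}\,dy .$$
Let $m(z)$ and $C(z)$ be the mean and covariance of $\nu_z$, and let $V(z)=\operatorname{tr}C(z)$.

Write $h$ for differential entropy. Nonnegativity of relative entropy gives, for any random vector $W$ in $\mathcal S$ with a density,
$$h(W)-\tfrac12\mathbb E|W-z|^2\le\ln f(z),\tag{2}$$
with equality when $W\sim\nu_z$. Put
$$G(z)=h(\nu_z)-\tfrac12V(z)=\ln f(z)+\tfrac12|m(z)-z|^2 .$$
Applying (2) to $W\sim\nu_z$ at the point $m(z)$ shows that
$$\ln f(z)\le G(z)\le\ln f(m(z)).\tag{3}$$

**Lemma 1 (known results on transport).** *Let $\nu,\nu'$ be probability measures on a convex body $K$ whose densities are restrictions of smooth positive log-concave functions on $\mathbb R^d$.*

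*(a) (Caffarelli, 1992.) The Brenier map $T$ from $\nu$ to $\nu'$ is smooth in the interior of $K$. Its Jacobian is symmetric positive definite and satisfies the change-of-variables equation.*

*(b) (Berman and Berndtsson, 2013; Klartag, 2014; Fathi, 2019, Thm. 2.3.) If $\nu$ has mean zero, there is a smooth convex $\varphi$ such that $\nabla\varphi$ is a diffeomorphism from $\mathbb R^d$ onto the interior of $K$ and pushes $e^{-\varphi}dx$ to $\nu$. The Hessian $D^2\varphi$ is bounded, and $D^2\varphi\circ(\nabla\varphi)^{-1}$ is a Stein kernel for $\nu$.*

*(c) (Caffarelli, 2000; see also Fathi et al., 2020.) Let $e^{-\varphi}$ be a probability density with $0\preceq D^2\varphi\preceq\Lambda I$. If $\nu$ has a log-concave density with respect to the standard Gaussian, then the Brenier map from $e^{-\varphi}dx$ to $\nu$ is $\sqrt\Lambda$-Lipschitz.*

The next lemma is Corollary 2.4 of Fathi (2019). We include the argument because the constant $1$ is essential.

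**Lemma 2.** *Each $\nu_z$ has a symmetric Stein kernel with $0\preceq\tau\preceq I$. In particular, $C(z)\preceq I$.*

*Proof.* Translate $\nu_z$ to have mean zero and take $\varphi$ from Lemma 1(b). Then $\Lambda=\sup\|D^2\varphi\|_{\rm op}$ is finite. Since $\nabla\varphi$ is the Brenier map, part (c) gives $\Lambda\le\sqrt\Lambda$. Hence $\Lambda\le1$. ∎

**Lemma 3 (effective dimension).** *For $z,z_*\in\mathbb R^d$, let*
$$D(z)=d-V(z)+\langle m(z)-z,\ m(z_*)-m(z)\rangle .$$
*Then for every $\lambda\in(0,1]$,*
$$G(z_*)-G(z)\le\lambda D(z)-(1+\ln\lambda)\big(d-V(z)\big).$$

*Proof.* Write $m,V$ and $m_*,V_*$ for the values at $z$ and $z_*$. Let $Y\sim\nu_z$, let $T$ be the Brenier map from $\nu_z$ to $\nu_{z_*}$, and set $H=DT(Y)$. Both densities are bounded above and below on $\mathcal S$. Hence $\ln\det H$ is bounded, and
$$h(\nu_{z_*})-h(\nu_z)=\mathbb E\ln\det H .$$
Let $\kappa=\mathbb E\langle Y-m,T(Y)-m_*\rangle$, and note that $\kappa\le(V+V_*)/2$.

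**Bound for the trace.** For $0<t<1$, the map $T_t=(1-t)\,\mathrm{id}+tT$ is injective and takes values in $\mathcal S$. Apply (2) to $T_t(Y)$ and subtract the equality for $Y$:
$$\mathbb E\ln\det\big((1-t)I+tH\big)\le t\,\mathbb E\langle Y-z,T(Y)-Y\rangle+O(t^2).$$
By concavity, the integrand on the left is at least $t\ln\det H$. We may therefore divide by $t$ and use Fatou's lemma as $t\downarrow0$. This gives
$$\mathbb E\operatorname{tr}H\le d+\kappa-V+\langle m-z,m_*-m\rangle=D(z)+\kappa.\tag{4}$$

**Bound for the weighted trace.** Let $\tau=\tau(Y)$ be the kernel of Lemma 2. The point $m$ is interior to $\mathcal S$, so for $0<r<1$ the field $v(y)=T(m+r(y-m))$ is smooth near $\mathcal S$. Insert it in (1) and let $r\uparrow1$. The left side tends to $\kappa$ by bounded convergence. The integrand on the right is nonnegative, so Fatou's lemma gives
$$\mathbb E\operatorname{tr}(\tau H)\le\kappa.\tag{5}$$

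**Splitting the determinant.** We have both $\ln H\preceq H-I$ and $\ln H\preceq\lambda H-(1+\ln\lambda)I$. Take the trace of the first against $\tau\succeq0$ and of the second against $I-\tau\succeq0$, and add:
$$\ln\det H\le\lambda\operatorname{tr}H+(1-\lambda)\operatorname{tr}(\tau H)-\operatorname{tr}\tau-(1+\ln\lambda)(d-\operatorname{tr}\tau).$$
Since $\mathbb E\operatorname{tr}\tau=V$, inequalities (4) and (5) yield
$$h(\nu_{z_*})-h(\nu_z)\le\lambda D(z)+\kappa-V-(1+\ln\lambda)(d-V).$$
The lemma follows from $\kappa-V\le(V_*-V)/2$. ∎

*Proof of Thm. 1.* For the aim $\theta_\Gamma$, put $P=(I+\Gamma)^{-1}$. For the centroid, put $P=0$. In both cases let $s=\operatorname{tr}P$ and $Q=I-P\succ0$, and translate so that the aim is $0$.

Let $W$ have density proportional to $e^{-y^{\mathsf T}Py/2}$ on $\mathcal S$. Then $\mathbb EW=0$, by Prop. 1 or by the definition of the centroid.

**Decomposition into posteriors.** Let $Z=QW+Q^{1/2}\xi$. By Bayes' rule, the conditional density of $W$ given $Z=z$ is proportional to $e^{-|y|^2/2+\langle z,y\rangle}$ on $\mathcal S$. The conditional law is therefore $\nu_z$. In particular, $\mathbb E\,m(Z)=0=\mathbb EZ$.

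By Prékopa's theorem, $\ln f$ is concave. Jensen's inequality and (3) give
$$\ln f(0)\ge\mathbb E\ln f(m(Z))\ge\mathbb E\,G(Z).\tag{6}$$

**Averaging the two terms of Lemma 3.** Fix any $z_*$ and put $t=\mathbb E\,W^{\mathsf T}PW\ge0$. Since $m(Z)=\mathbb E[W\mid Z]$,
$$\mathbb E\,V(Z)+\mathbb E|m(Z)|^2=\mathbb E|W|^2,\qquad \mathbb E\langle Z,m(Z)\rangle=\mathbb E\langle Z,W\rangle=\mathbb E\,W^{\mathsf T}QW .$$
The term of $D(Z)$ containing $m(z_*)$ has mean zero, so
$$\mathbb E\,D(Z)=d-t.\tag{7}$$

Next, $\bar C=\mathbb E\,C(Z)$ satisfies $\bar C\preceq\operatorname{Cov}W$ by the law of total covariance, and $\bar C\preceq I$ by Lemma 2. Thus
$$\mathbb E\,V(Z)=\operatorname{tr}(P\bar C)+\operatorname{tr}(Q\bar C)\le t+d-s.\tag{8}$$

**Total bound.** Let $\lambda\in[1/e,1]$, so that $1+\ln\lambda\ge0$. Combining (3), (6), Lemma 3, (7) and (8),
$$\ln\frac{f(z_*)}{f(0)}\le\lambda(d-t)-(1+\ln\lambda)(s-t)\le\lambda d-(1+\ln\lambda)s .$$
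The last step uses $\lambda\ge1+\ln\lambda$. For $s\ge d/e$, the choice $\lambda=s/d$ gives $s\ln(d/s)$. Otherwise, $\lambda=1/e$ gives $d/e$. As $z_*$ was arbitrary, the theorem follows. ∎

### B.3 Proof of Corollary 1

For fixed $\theta$ and $B$, the inequality $p(\theta)\le Bp(c)$ is linear in the noise law. This proves the first claim. After an affine change of coordinates, it also reduces the second claim to $c=0$ and noise uniform on the unit ball $\mathbb B$.

Let $v(t)=\operatorname{vol}(\mathcal S\cap\sqrt t\,\mathbb B)$. By the Brunn–Minkowski inequality, $r\mapsto\ln\operatorname{vol}(\mathcal S\cap r\mathbb B)$ is concave. It is also nondecreasing, so $\ln v$ is concave. Let $\beta$ be the right derivative of $\ln v$ at $1$. Then $v(t)\le v(1)e^{\beta(t-1)}$ for all $t>0$. Moreover $0\le\beta\le d/2$, because $v(t)\le t^{d/2}v(1)$ for $t\ge1$. Hence
$$\int_{\mathcal S}e^{-(\beta+1)|y|^2}dy=(\beta+1)\int_0^\infty e^{-(\beta+1)t}v(t)\,dt\le(\beta+1)e^{-\beta}v(1).$$
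Applying Thm. 1 to this Gaussian, we obtain for every $\theta$
$$\operatorname{vol}\big(\mathcal S\cap(\theta+\mathbb B)\big)\le e^{\beta+1}\int_{\mathcal S}e^{-(\beta+1)|y-\theta|^2}dy\le e(\beta+1)\,e^{d/e}\,v(1).\qquad∎$$

### B.4 Proof of Theorem 2

Let $F$ be a face of the simplex $\mathcal S$ of dimension $j\ge1$. Let $E$ be the parallel linear subspace and $\Pi$ the orthogonal projection onto it. Write $\sigma(\theta)$ for the sum of the barycentric coordinates of $\theta$ at the vertices of $F$.

The section $\mathcal S\cap(\theta+E)$ is either empty or a translate of $\sigma(\theta)F$ with $\sigma(\theta)\ge0$. Its $j$-volume $a(\theta)$ is bounded and upper semicontinuous, and equals $\sigma(\theta)^j\operatorname{vol}_j(F)$ on $\mathcal S$.

For $\Sigma=R^2\Pi+r^2(I-\Pi)$,
$$(2\pi R^2)^{j/2}p(\theta)=\mathbb E\int_{\mathcal S\cap(\theta+r(I-\Pi)\xi+E)}e^{-|\Pi(y-\theta)|^2/(2R^2)}\,dy .$$
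Let $R\to\infty$ and $r\to0$. Along any aims converging to $\theta$, the right side has upper limit at most $a(\theta)$. At a fixed interior aim $\theta'$, it converges to $a(\theta')$. Since $\sigma(\theta')$ can be arbitrarily close to $1$, the price along aims converging to $\theta$ satisfies
$$\liminf\rho\ge\max\{\sigma(\theta),0\}^{-j}.\tag{9}$$

**Part (i).** Choose $F$ to carry the $j+1$ smallest barycentric coordinates of $\theta$. Then $\sigma(\theta)\le(j+1)/(d+1)$, and (9) gives the bound $L_j$. The bound $L_0=1$ is trivial.

To estimate the maximum, put $x=(d+1)/e$ and $j=\lceil x\rceil-1$, and write $j+1=x(1+u)$ with $u\ge0$. Since $j\le x$,
$$\ln L_j=j\big(1-\ln(1+u)\big)\ge j-xu=x-1 .$$

**Part (ii).** Along the covariances above, $s\to j$. By Prop. 1, every limit point $\theta$ of $\theta_\Gamma$ satisfies $\sigma(\theta)\le\frac{j+1}{d+1}+\delta$. Shrinking the simplex makes $\delta$ arbitrarily small, so (9) and a diagonal sequence give the bound $L_j$. Finally,
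$$L_j\,(j/d)^j=\frac{(1+1/d)^j}{(1+1/j)^j}\ge\frac1e.\qquad∎$$

### B.5 Proof of Theorem 3

**Lemma 4.** *Let $k:\mathbb R\to[0,1]$ be upper semicontinuous with compact support, and suppose that*
$$k(uy)\ge\tfrac{2+u}3\,k(y)\qquad\text{for all }y\in\mathbb R,\ u\in[-\tfrac12,1].\tag{10}$$
*Then $\int_{-r}^rk\ge\frac23\int_{t-r}^{t+r}k$ for all $t\in\mathbb R$ and $r>0$.*

*Proof.* By scaling and reflection, assume $r=1$ and $t\ge0$. Put $\bar k(y)=\max_{y'\ge y}k(y')$. We claim that for $y>0$,
$$k(y)+k(-y)\ge\tfrac56\bar k(y)+\tfrac12\bar k(2y).\tag{11}$$
Let $y'\ge y$ attain $\bar k(y)$. If $y'\ge2y$, then (10) with $u=\pm y/y'$ gives $k(y)+k(-y)\ge\frac43\bar k(y)$, which suffices. If $y'<2y$, then (10) gives $k(y)\ge\frac56\bar k(y)$. Applied at a point attaining $\bar k(2y)$, it also gives $k(-y)\ge\frac12\bar k(2y)$. This proves (11).

**Case $t\ge1$.** Since $\bar k$ is nonincreasing, (11) yields
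$$\int_{-1}^1k\ge\frac43\int_0^1\bar k(2y)\,dy=\frac23\int_0^2\bar k\ge\frac23\int_{t-1}^{t+1}k .$$

**Case $t<1$.** Put $a=1-t$, so that the second interval is $[-a,2-a]$. Let $\omega=1/3$ on $[0,a]$ and $\omega=1$ on $(a,1]$. After subtracting $\frac23\int_{-a}^ak$ from both sides, it suffices by (11) to prove
$$\int_0^1\omega(y)\Big(\tfrac56\bar k(y)+\tfrac12\bar k(2y)\Big)dy\ge\frac23\int_a^{2-a}\bar k .$$
Both sides are linear in $\bar k$, so we may replace it by the indicator of $[0,b]$. The right side vanishes for $b\le a$ and is constant for $b\ge2-a$, while the left side is nondecreasing in $b$. We may thus assume $a\le b\le2-a$.

In this range $\min(b,1)\ge(a+b)/2$. Also $\int_0^u\omega\ge u-2a/3$ for $0\le u\le1$. The left side is therefore at least
$$\frac5{12}(a+b)+\frac b4-\frac{8a}9=\frac{2b}3-\frac{17a}{36}\ge\frac23(b-a).\qquad∎$$

*Proof of Thm. 3.* By linearity in the noise law and affine invariance, assume that $\varepsilon\sim\mathcal N(0,I)$, that $c=0$, and that the competing aim is $(0,t)$. Let $\gamma_1$ be the standard Gaussian measure on $\mathbb R$, with density $\phi$. Put $\mathcal S_y=\{x:(x,y)\in\mathcal S\}$ and $k(y)=\gamma_1(\mathcal S_y)$. Then $k$ is upper semicontinuous with compact support, and
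$$p(0,t)=\int k(y)\,\phi(y-t)\,dy .$$

We verify (10). Given $u\in[-\frac12,1]$, put $\alpha=(1+2u)/3$ and $\beta=(1-u)/3$. These are nonnegative, with $\alpha+2\beta=1$ and $\alpha-\beta=u$. By Minkowski's classical inclusion, a planar convex body with centroid $0$ satisfies $-\mathcal S/2\subseteq\mathcal S$. Hence $\alpha\mathcal S-\beta\mathcal S\subseteq\mathcal S$, and so
$$\mathcal S_{uy}\supseteq\alpha\mathcal S_y-\beta\mathcal S_y .$$

Let $q=\alpha+\beta=(2+u)/3$. The interval on the right has the same length as $q\mathcal S_y$. Its midpoint is no farther from $0$, because $|u|\le q$. Therefore $k(uy)\ge\gamma_1(q\mathcal S_y)\ge q\,k(y)$, which is (10).

The density $\phi$ is a positive mixture of indicators of centered intervals, so Lemma 4 gives $p(0,0)\ge\frac23p(0,t)$. Optimality follows from Thm. 2(i), since $L_1=3/2$ when $d=2$. ∎

### B.6 Proof of Proposition 2

**Part (i).** By scaling, take $\eta=1$. Let $\mathcal S=\{y_1\ge0,\ y_2\ge0,\ (y_1+y_2)/\sqrt2\le r\}$ and $\varepsilon=\sigma\xi$. The surrogate is
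$$\Phi(y_1)\,\Phi(y_2)\,\Phi\big(r-(y_1+y_2)/\sqrt2\big).$$
It vanishes at infinity, so the surrogate objective has a maximizer.

At $(\theta,r,\sigma)=0$, the derivative of the objective in direction $(1,1)$ is $(2-\sqrt2)\phi(0)/4>0$. By continuity, there is $r_0>0$ such that every maximizer has $|\theta|>r_0$ whenever $r,\sigma\le r_0$. Fix $r=r_0/3$, so that $\mathcal S$ lies in the ball of radius $r_0/2$. As $\sigma\to0$, the AUF probability of every maximizer tends to $0$, while $p(c)\to1$.

**Part (ii).** Let $\mathcal S=\{|y_1|\le1-y_3,\ |y_2|\le y_3\}$. For $0<\sigma<1$, take $\Sigma'=\operatorname{diag}(1,\sigma^2,\sigma^2)$ and $\Sigma=\operatorname{diag}(1,1,\sigma^2)$. As in Prop. 1, an optimal aim $\theta_\sigma$ for $\Sigma'$ lies in $\mathcal S$. Pass to a sequence $\sigma\to0$ along which $\theta_\sigma\to\theta$.

Under $\Sigma'$, the AUF probability of $\theta_\sigma$ has upper limit at most $\mathbb P(|\xi_1|\le1-\theta_3)$. That of $(0,0,t)$ tends to $\mathbb P(|\xi_1|\le1-t)$ for every $t\in(0,1)$. Optimality therefore forces $\theta_3=0$.

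Under $\Sigma$, we then have $p(\theta_\sigma)\to0$, because the slice of $\mathcal S$ at height $0$ has zero area. Meanwhile $p(0,0,\frac12)\to\mathbb P(|\xi_1|\le\frac12)^2>0$. ∎
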